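# Unimprovable Solution of Empirical Linear Systems with an Arbitrary Distribution of Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear system with $n$ unknowns is observed with normal errors in its coefficients and right-hand sides. The coefficient matrix has an arbitrary prior distribution: no independence, invariance or moment condition is imposed. We prove that, outside an asymptotically negligible set of error variances, the uncertainty left in the matrix acts as independent normal noise in the right-hand side. For a normal solution vector, it follows that denoising the matrix and then taking a weighted ridge solution is asymptotically unimprovable among all measurable estimators. With $k$ right-hand sides, the largest gain that any other method can achieve, averaged over the error variance, is of order $k/n$ up to a squared logarithm.

## 1 Introduction

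When the matrix of a system $A\mathbf x=\mathbf b$ is known only through a noisy copy $R$, least squares is biased and may be unstable. One remedy is to estimate the matrix from $R$ and then solve a regularized system, counting the remaining matrix error as noise. Another is to estimate the matrix and the solution jointly, as total least squares and self-calibration do, so that the right-hand side also corrects the matrix. The Bayes solution is of the second kind. We ask how much is lost by the first.

In [1], the coefficients are independent and normal, and the quadratic risk is minimized over estimators $\gamma(R^TR)R^T\mathbf y$. The minimum is attained by a scaled ridge solution. This leaves open whether estimators outside that class do better, and what replaces the formula when the matrix has structure.

Counting matrix error as noise is an established device. It gives the best *linear* estimator, a generalized Wiener filter, to which nonlinear alternatives are developed in [2]. It also gives the standard lower bound on the information carried by an imperfectly known channel [3, 4]. The accuracy of this device has been studied for independent normal coefficients: see [5] for the information bound and [6] for a replica calculation with sparse solutions. The recent work [7] finds minimax prediction rates for normal covariates with small measurement errors.

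For dependent coefficients, a justification requires a conditional central limit theorem for the product of the residual matrix and the solution. General theorems of this type (see [8] and its references) cover a number of projections at most logarithmic in the dimension. Here the number of projections is the number of equations, and the projected distribution is a posterior with no known form.

In this paper, we prove such a theorem in relative entropy, uniformly over all distributions of the matrix. We deduce the unimprovable solution and its risk. We also show that joint estimation can give a nonvanishing average gain only when the number of right-hand sides is proportional to the number of unknowns.

## 2 Optimal solution

Fix $\kappa\ge1$, $q>0$ and $0<p_0<p_1$. Let $N\le\kappa n$, $1\le k\le n$ and $p\in[p_0,p_1]$. The $N\times n$ matrix $A$ has an arbitrary distribution $\pi$. The $k$ unknown solutions form an $n\times k$ matrix $X$. The entries of $\sqrt nX$ are independent, with a fixed law $\mu$ of mean 0 and variance 1. We observe

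$$R=A+Z,\qquad Y=AX+\Xi,\tag{1}$$

where the entries $Z_{ij}\sim\mathbf N(0,p/n)$ and $\Xi_{il}\sim\mathbf N(0,q/n)$ are independent, and $A,X,Z,\Xi$ are independent.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and product, $\|\cdot\|$ for the operator norm, and $|\xi|_2^2=\mathbf E|\xi|^2$. Unless stated otherwise, positive constants $C,c$ depend only on $\kappa,q,p_0,p_1,\mu$. They never depend on $\pi$.

Put

$$M=\mathbf E[A\mid R],\quad \Delta=A-M,\quad \Sigma=\mathbf E[\Delta\Delta^T\mid R],\quad \Omega=\Sigma+qI.$$

These exist for every $\pi$, since $\Delta=\mathbf E[Z\mid R]-Z$. The risk of denoising the matrix, $d(p)=n^{-1}|\Delta|_2^2$, is nondecreasing and at most $\kappa p$.

We compare (1) with a system whose matrix is known exactly:

$$Y^*=MX+\Xi^*.\tag{2}$$

Given $(R,X)$, the columns of $\Xi^*$ are independent $\mathbf N(0,\Omega/n)$. The relative entropy per unknown is

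$$H(p)=\frac1{nk}\,\mathbf E\,\mathrm{KL}\big(\mathcal L(Y\mid R,X)\,\big\|\,\mathcal L(Y^*\mid R,X)\big).$$

Call $\mu$ *regular* if it is normal, or is carried by a compact interval on which its density is bounded above and away from zero.

THEOREM 1. There is a function $\omega$, depending only on $\kappa,q,p_0,p_1,\mu$, with $\omega(t)\to0$ as $t\to0$, such that for every $\pi$

$$\int_{p_0}^{p_1}H(p)\,dp\le\omega(k/n).\tag{3}$$

For regular $\mu$ one can take $\omega(t)=Ct\log^2(e/t)$. Moreover, if $k/n\to0$ and $d\to d_\infty$ pointwise along a sequence of problems, then $H(p)\to0$ at every continuity point $p\in(p_0,p_1)$ of $d_\infty$.

The risk of an estimator $\widetilde X$ is $D(\widetilde X)=k^{-1}\mathbf E|\widetilde X-X|^2$. Let $D_{\rm opt}$ be its minimum over all measurable functions of $(R,Y)$. Define

$$\widehat X=\Gamma Y,\qquad \Gamma=(I+M^T\Omega^{-1}M)^{-1}M^T\Omega^{-1}.\tag{4}$$

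THEOREM 2. Let $\mu$ be normal. For every $\pi$ and $p$,

$$D(\widehat X)=\mathbf E\,n^{-1}\mathrm{tr}(I+M^T\Omega^{-1}M)^{-1},\qquad 0\le D(\widehat X)-D_{\rm opt}\le2H,\tag{5}$$

and, whenever the mutual information is finite,

$$0\le I(X;Y\mid R)-\frac k2\,\mathbf E\log\det(I+M^T\Omega^{-1}M)\le nkH.\tag{6}$$

Furthermore,

$$c\,\frac kn\ \le\ \sup_\pi\int_{p_0}^{p_1}\big(D(\widehat X)-D_{\rm opt}\big)\,dp\ \le\ C\,\frac kn\log^2\frac{en}k,\tag{7}$$

where the lower bound holds for $N=n\ge C$. In that case, for every $k$ there are also $\pi$ and $p$ with $D(\widehat X)-D_{\rm opt}\ge c$.

For sparse, discrete or other solutions, the reduction to (2) takes the following form. Let $D_{\rm opt}(t)$ and $D^*_{\rm opt}(t)$ be the minimal risks in (1) and (2) when $\sqrt{tn}\,X$ is also observed in independent standard normal noise.

COROLLARY. Let $\mu$ be arbitrary and $\rho=(H+1/n)^{1/2}$. The two systems can be coupled, with the same $R$ and $X$, so that $k^{-1}\mathbf E|Y-Y^*|^2\le C\rho^2$. For every $t>0$,

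$$D_{\rm opt}(0)\ge D^*_{\rm opt}(t)-C\rho/t,\qquad D^*_{\rm opt}(0)\ge D_{\rm opt}(t)-C\rho/t.$$

Normality of the matrix errors can be dropped if a few calibration measurements are available.

THEOREM 3. Let $\mu$ be normal and $\|A\|\le K$. Let $R$ be an observation of any kind, with $(A,R)$ independent of $(X,\Xi)$. Suppose that $m$ pairs $(\xi_i,A\xi_i+\eta_i)$ are also observed, where $\xi_i\sim\mathbf N(0,I/n)$ and $\eta_i\sim\mathbf N(0,q'I/n)$ are independent of everything else and $0\le q'<q$. Define $M,\Sigma$ and $H=H_m$ with these pairs included in $R$. Then (5) and (6) hold, and

$$\sum_{m=0}^\infty H_m\le C(K,q,q')\,k.$$

## 3 Discussion

Theorem 2 reduces the solution of an empirical system to the denoising of its matrix. The denoiser also supplies the weights, because

$$\Sigma_{ii'}=\frac pn\sum_j\frac{\partial M_{ij}}{\partial R_{i'j}}.$$

For independent $A_{ij}\sim\mathbf N(0,a/n)$, put $\theta=a/(a+p)$ and $s=\theta p+q$. Then $M=\theta R$ and $\Omega=sI$, so (4) becomes

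$$\widehat X=\theta(\theta^2R^TR+sI)^{-1}R^TY.$$

This is the estimator of [1], and (5) gives its risk formula.

Neither the averaging over $p$ nor the condition $k=o(n)$ can be removed from the uniform statement, by the last two claims of Theorem 2. The exceptional variances are those at which the denoising risk jumps. By Helly's theorem, every sequence of problems with $k=o(n)$ has a subsequence for which only countably many variances are exceptional.

The left inequality in (6) is the bound of [3, 4]. For $k=1$, its error averaged over $p$ is $O(\log^2n)$ nats for every distribution of the channel matrix, while the information itself is typically of order $n$.

For nonnormal solutions, the Corollary shows that the minimal risks of (1) and (2) agree as $\rho\to0$, unless a vanishing amount of side information changes one of them. Theorem 3 covers missing, quantized and dependent errors. For $k=1$, it says that the excess risk of (4) exceeds $\varepsilon$ for only $O(1/\varepsilon)$ values of $m$, whatever the dimension.

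The prior $\pi$ is assumed known, and computing $M$ may be hard. We do not know whether the logarithm in (7) is needed.

Several ideas in the proofs are borrowed. Stein kernels were used to bound entropy in [9]. Averaging over the amount of information observed is the pinning idea of [10, 11]. The entropy comparison (17) follows [12], and the lower bound uses standard random coding arguments [13]. The step that appears to be new is Lemma 3, which passes from stability of the posterior mean to stability of its second moments with only a logarithmic loss.

## Proof of Theorem 1

We use three standard facts.

First, if $\gamma$ is normal with covariance $Q$ and $\ell=\log(d\nu/d\gamma)$, the transportation and logarithmic Sobolev inequalities [14, 15] give

$$\frac{W_2^2(\nu,\gamma)}{2\|Q\|}\le\mathrm{KL}(\nu\|\gamma)\le\frac12\int\langle\nabla\ell,Q\nabla\ell\rangle\,d\nu,\tag{8}$$

where $W_2$ is the quadratic Wasserstein distance.

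Second, suppose that $\xi$ is square integrable and $\sqrt t\,\xi$ is observed in standard normal noise. The derivative in $t$ of the mutual information is half the minimal mean square error of estimating $\xi$ [16].

Third, $\mathbf P(\|Z\|>\sqrt p(1+\sqrt\kappa+t))\le e^{-nt^2/2}$. Hence

$$(\mathbf E\|Z\|^r)^{1/r}\le C(1+\sqrt{r/n}),\qquad r\ge2.\tag{9}$$

Assume first that $\mu$ is regular. Then there is a bounded function $\tau\ge0$ with $\int uf\,d\mu=\int\tau f'\,d\mu$ for smooth $f$ with $f,f'\in L^2(\mu)$. If $\mu$ has density $\psi$, this function is $\tau(u)=\psi(u)^{-1}\int_u^\infty t\psi(t)\,dt$. Its mean is 1.

Put

$$u=\sqrt nX,\qquad z=\sqrt n\,\Xi,\qquad w=\sqrt n(Y-MX)=\Delta u+z.$$

The first columns of these matrices are $u_1,z_1,w_1$. We also write $\tau$ for the diagonal matrix with entries $\tau_j=\tau(u_{j1})$.

Split $z=z'+z''$ into independent normal parts with variances $q'$ and $\sigma^2=q-q'$. In this proof $q'=q/2$. Introduce an auxiliary observation $W=(u,Au+z')$, and let

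$$V=\mathbf E[\Delta\mid R,W],\qquad S=\mathbf E[\Delta\tau\Delta^T\mid R,W]-\Sigma.$$

These matrices measure how much $W$ changes the first two posterior moments. By conditional Jensen, (9) also holds for $\|\Delta\|$, $\|V\|$ and $\|\Omega\|^{1/2}$.

LEMMA 1. $nH\le C(|V|_2^2+|S|_2^2)$.

*Proof.* Let $\ell(R,u,w)$ be the logarithm of the conditional density of $w$ given $(R,u)$, relative to $\mathbf N(0,\Omega)^{\otimes k}$. Its gradients in $w_1$ and $u_1$ are

$$v=\Omega^{-1}w_1-q^{-1}\mathbf E[z_1\mid R,u,w],\qquad g=q^{-1}\mathbf E[\Delta^Tz_1\mid R,u,w].$$

These functions and their derivatives have all moments, since they are polynomials in $w$, $\Omega^{-1}$ and conditional moments of $(\Delta,z)$. This justifies the integrations by parts below. By (8) and the symmetry of the columns,

$$nH\le J/2,\qquad J=\mathbf E\langle v,\Omega v\rangle.$$

Let $\nabla$ denote the Jacobian in $w_1$. Let $F$ be $v$ or $g$, and let $B$ be a square integrable matrix function of $(A,R,u)$. Integration by parts in $z_1''$ gives

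$$\mathbf E\langle B,\nabla F\rangle=\sigma^{-2}\mathbf E\langle F,Bz_1''\rangle.$$

Here $F$ is a function of $(R,W,z'')$, and $z''$ is independent of $(A,R,W)$. We may therefore replace $B$ on the right by $\mathbf E[B\mid R,W]$. By Cauchy–Schwarz,

$$|\mathbf E\langle B,\nabla F\rangle|\le\sigma^{-1}|F|_2\,\big|\mathbf E[B\mid R,W]\big|_2.\tag{10}$$

In particular, $|g|_2^2=q^{-1}\mathbf E\langle g,\Delta^Tz_1\rangle=\mathbf E\langle\Delta^T,\nabla g\rangle$ implies

$$|g|_2\le\sigma^{-1}|V|_2.\tag{11}$$

Substituting the formula for $v$ into one factor of $J$, we get

$$J=\mathbf E\langle v,w_1\rangle-q^{-1}\mathbf E\langle v,\Omega z_1\rangle=\mathbf E\langle v,\Delta u_1\rangle-\mathbf E\langle\Sigma,\nabla v\rangle.$$

Apply the identity defining $\tau$ to each $u_{j1}$. The vector $v$ depends on this variable both directly and through $w_1=\Delta u_1+z_1$. Since $\partial v_i/\partial u_{j1}=\partial g_j/\partial w_{i1}$, we obtain

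$$J=\mathbf E\langle\tau\Delta^T,\nabla g\rangle+\mathbf E\langle\Delta\tau\Delta^T-\Sigma,\nabla v\rangle.$$

Now (10), (11) and $|v|_2^2\le J/q$ give $J\le C|V|_2^2+C|S|_2\sqrt J$. The lemma follows. ∎

LEMMA 2. The function $\varepsilon(p)=n^{-1}|V|_2^2$ satisfies $\int_{p_0}^{p_1}\varepsilon(p)\,dp\le Ck/n$.

*Proof.* Realize the observations $R_p$ for all $p$ by adding a Brownian motion to $A$. Given $R_{p_1}$, observing $R_p$ is equivalent to a fresh normal observation of $A$ with precision $n/p-n/p_1$.

The quantity $|V|_2^2$ is the difference between the minimal errors of estimating $A$ without and with $W$. Applying [16] conditionally in both cases and subtracting gives

$$\begin{aligned}\frac{n^2}2\int_{p_0}^{p_1}\frac{\varepsilon(p)}{p^2}\,dp&=I(A;R_{p_0}\mid R_{p_1})-I(A;R_{p_0}\mid R_{p_1},W)\\&=I(W;R_{p_0}\mid R_{p_1})\le I(W;A\mid R_{p_1}).\end{aligned}$$

Given $(R_{p_1},u)$, the observation $W$ is equivalent to $\Delta u+z'$, with $\Delta$ taken at $p_1$. Its information is at most $|\Delta u|_2^2/(2q')\le kNp_1/q$. ∎

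LEMMA 3. Put $\delta^2=\varepsilon(p)+k/n$. Then $n^{-1}|S|_2^2\le C\delta^2\log^2(e+1/\delta)$.

*Proof.* Form the symmetric matrix

$$\widetilde A=\begin{pmatrix}0&A\tau^{1/2}\\ \tau^{1/2}A^T&0\end{pmatrix},$$

and form $\widetilde Z$ from $Z$ in the same way. Contract the joint cumulants of $\widetilde A$, conditional on $(R,u)$, along paths:

$$(T_m)_{a_0a_m}=\sum_{a_1,\dots,a_{m-1}}\mathrm{cum}(\widetilde A_{a_0a_1},\dots,\widetilde A_{a_{m-1}a_m}).$$

Define $T_m'$ likewise, conditional on $(R,W)$, and put $U_m=T_m'-T_m$. Then $|U_1|_2\le C|V|_2$. If $\Delta_j$ is column $j$ of $\Delta$ and $\Sigma_j=\mathbf E[\Delta_j\Delta_j^T\mid R]$, then

$$S=(\text{upper left block of }U_2)+V\tau V^T+\sum_j(\tau_j-1)\Sigma_j.\tag{12}$$

We shall show that a large ratio of $|U_2|_2$ to $|U_1|_2$ would force the sequence $|U_m|_2$ to grow impossibly fast.

*Step 1: a growth bound.* For $m\ge2$, cumulants are unchanged by shifts, so we may replace $\widetilde A$ by $-\widetilde Z$. The same replacement is valid in the difference $U_1$.

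The moment–cumulant formula expresses $T_m$ as a sum over partitions of $\{1,\dots,m\}$. A partition with $j$ blocks contributes $\pm(j-1)!$ times the conditional expectation of a product of $m$ matrices, with one conditionally independent copy of $\widetilde Z$ for each block. By Hölder's inequality, this expectation has norm at most $\mathbf E[\|\widetilde Z\|^m\mid R,u]$. The absolute values of the coefficients sum to at most $m^m$. The same argument applies to $T_m'$.

Put $L=\lceil\log(e+1/\delta)\rceil$. Since $\delta\ge n^{-1/2}$, we have $L\le C\log(n+1)$. Thus (9) gives

$$(\mathbf E\|U_m\|^4)^{1/4}\le(Cm)^m,\qquad m\le L+1.\tag{13}$$

*Step 2: a three-term inequality.* Let $\partial_{ab}=(p/n)\tau_j^{1/2}\,\partial/\partial R_{ij}$ if $\{a,b\}=\{i,N+j\}$ with $i\le N$, and let $\partial_{ab}=0$ otherwise. Both conditional laws of $A$ are exponential families with natural parameter $nR/p$. Differentiating a cumulant therefore adds one argument, so

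$$(U_{m+1})_{ac}=\sum_b\partial_{bc}(U_m)_{ab}.$$

Since $Z$ is independent of $(A,W)$, we have $\mathbf E\,\partial_{bc}F=\mathbf E\,\widetilde Z_{bc}F$ for $F=(U_m)_{ac}(U_{m-1})_{ab}$. All terms are integrable, being bounded by products of conditional moments of $|Z|$. Summing over $a,b,c$ gives, for $m\ge2$,

$$|U_m|_2^2=\mathbf E\langle U_{m-1}\widetilde Z,U_m\rangle-\mathbf E\langle U_{m-1},U_{m+1}\rangle.\tag{14}$$

Put $e_m=n^{-1/2}|U_m|_2$ for $m\ge2$. Put $e_1=C\delta$, with $C\ge1$ large enough that $e_1\ge n^{-1/2}|U_1|_2$. Outside an event of probability $e^{-n}$, the norm $\|\widetilde Z\|$ is bounded by a constant. For $m\le L$, by (13) and Hölder's inequality, this event contributes at most $Cn(CL)^{2L}e^{-n/4}\le C$ to the first term on the right of (14). Hence

$$e_m^2\le e_{m-1}(C_1e_m+e_{m+1})+C_1/n,\qquad 2\le m\le L.\tag{15}$$

*Step 3: comparison of the two bounds.* Suppose that $e_2\ge2\lambda Le_1$, where $\lambda\ge\max(1,2C_1)$. As long as $e_m\ge e_{m-1}\ge n^{-1/2}$, dividing (15) by $e_me_{m-1}$ gives

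$$\frac{e_{m+1}}{e_m}\ge\frac{e_m}{e_{m-1}}-2C_1.$$

By induction, $e_{m+1}/e_m\ge\lambda L$ for all $m\le L$. Since $e_1\ge\delta\ge\exp(-L)$, we get $e_{L+1}\ge(\lambda L/e)^L$. But (13) implies $e_{L+1}\le(C_2L)^L$. This is a contradiction when $\lambda$ is a large enough constant. Therefore $e_2\le CL\delta$.

*Step 4: the other terms of (12).* The $\tau_j$ are bounded, independent of each other and of $R$, and have mean 1. So the last term of (12) has mean square at most $C\,\mathbf E\sum_j|\Sigma_j|^2$.

The vector $\xi_j=u_{j1}(\Delta u_1+z_1')$ is a function of $(R,W)$. If $V_j$ is column $j$ of $V$, then

$$\mathbf E[V_j\xi_j^T\mid R]=\mathbf E[\Delta_j\xi_j^T\mid R]=\Sigma_j,\qquad \mathbf E[\xi_j\xi_j^T\mid R]\preceq(\mathbf Eu_{11}^4)\,\Omega.$$

Applying Cauchy–Schwarz to $|\Sigma_j|^2=\mathbf E[\langle V_j,\Sigma_j\xi_j\rangle\mid R]$ gives

$$|\Sigma_j|^2\le C\|\Omega\|\,\mathbf E[|V_j|^2\mid R].$$

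Thus the last two terms of (12) have mean square at most $C\,\mathbf E\,\zeta|V|^2$, where $\zeta=\|V\|^2+\|\Omega\|$. For a large constant $C_3$, (9) yields

$$\mathbf E\,\zeta|V|^2\le C_3|V|_2^2+nC_3^{-n}\,\mathbf E\,\zeta^{n+2}\le C(n\varepsilon+1)\le Cn\delta^2.$$

Together with Step 3, this proves the lemma. ∎

Lemmas 1 and 3 give, for every $p$,

$$H(p)\le C\delta^2\log^2(e+1/\delta).\tag{16}$$

Since $\delta^2\ge k/n$, Lemma 2 proves (3) for regular $\mu$.

Both $d$ and $d-\varepsilon$ are nondecreasing, the latter being the denoising risk when $W$ is known. Averaging over $[p-\eta,p]\subset[p_0,p_1]$ and using Lemma 2, we find

$$\varepsilon(p)\le d(p)-d(p-\eta)+\frac{Ck}{n\eta}.$$

With (16), this proves the assertion about continuity points for regular $\mu$.

It remains to remove regularity. Let $\xi,\xi'$ be square integrable vectors in $\mathbb R^{Nk}$ whose laws are convolutions with $\mathbf N(0,qI)$. Their differential entropies satisfy

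$$|h(\xi)-h(\xi')|\le\sqrt{Nk/q}\;|\xi-\xi'|_2+|\xi-\xi'|_2^2/(2q).\tag{17}$$

Indeed, if $e^{-\phi}$ is the density of $\xi'$, then $\nabla^2\phi\preceq I/q$ and $\mathbf E|\nabla\phi(\xi')|^2\le Nk/q$. Use $h(\xi)\le\mathbf E\phi(\xi)$, expand $\phi$ about $\xi'$, and then exchange the two vectors.

Given any $\mu$ and $\eta\in(0,1)$, choose a regular $\mu'$ with $W_2(\mu,\mu')\le\eta$. Such a law is obtained by truncating, smoothing, mixing in a small uniform component and standardizing. Couple $u$ and $u'$ optimally and independently across entries. Then $|\Delta(u-u')|_2^2\le kNp\eta^2$. Also,

$$nkH=\frac k2\,\mathbf E\log\det(2\pi e\,\Omega)-h(w\mid R,u),$$

and $\Omega$ does not depend on $\mu$. Applying (17) conditionally on $(R,u,u')$ gives $|H_\mu-H_{\mu'}|\le C\eta$, with $C$ independent of $\mu'$. Let $k/n\to0$ and then $\eta\to0$. Theorem 1 is proved.

## Proof of Theorem 2

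Given $R$, the pairs $(X,Y)$ and $(X,Y^*)$ have the same second moments. In (2), the posterior of $u$ is normal, with mean $\sqrt n\,\Gamma Y^*$ and column covariance $(I+M^T\Omega^{-1}M)^{-1}\preceq I$. This gives the formula for $D(\widehat X)$.

Let $\mathcal K$ be the expected relative entropy of the true posterior of $u$ with respect to this normal posterior, evaluated at $Y$. The chain rule gives $\mathcal K\le nkH$. By (8),

$$\frac{nk}2\big(D(\widehat X)-D_{\rm opt}\big)=\frac n2\,\big|\mathbf E[X\mid R,Y]-\widehat X\big|_2^2\le\mathcal K.$$

This proves (5) and, by Theorem 1, the upper bound in (7).

The logarithm of the ratio of the normal posterior to the prior is quadratic in $(X,Y)$, so it has the same expectation in both systems. The difference in (6) therefore equals $\mathcal K$, which proves (6).

For the lower bound, let $N=n$, $a=q/36$ and $\nu=\lceil(1+a/p_0)^{n^2/2}\rceil$. Draw a list of $\nu$ independent matrices with independent $\mathbf N(0,a/n)$ entries, and let $\pi$ be uniform on the list.

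We show that the excess risk, averaged over the list, is at least $c$ for all $p\in[p_0,p_0+c_1k/n]$, where $c_1\le p_1-p_0$ is small. Some list then has integrated excess risk at least $cc_1k/n$ on this interval, and both remaining claims follow.

Probabilities below include the choice of the list. "With high probability" means with probability tending to 1 as $n\to\infty$, uniformly in $k$ and $p$. Let $\varphi_t$ be the density of a matrix with independent $\mathbf N(0,t/n)$ entries, and put

$$\imath(A')=\log\frac{\varphi_p(R-A')}{\varphi_{a+p}(R)},\qquad \theta=\frac a{a+p},\qquad \beta=\theta p.$$

For a constant $c_2$ chosen in Step 1, consider the event

$$\mathcal E=\{\log\nu-c_2kn\le\imath(A)\le\log\nu-\sqrt n\}.$$

The variable $\imath(A)$ is a sum of $n^2$ independent identically distributed terms, with mean $\frac12\log(1+a/p)$, variance $\theta$ and bounded third moment. Also $0\le\log\nu-\mathbf E\,\imath(A)\le1+Cc_1kn$. If $c_1$ is small relative to $c_2$ and $n$ is large, then $\mathcal E$ contains the event

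$$\{-c_2n/2\le\imath(A)-\mathbf E\,\imath(A)\le-\sqrt n\}.$$

The Berry–Esseen theorem gives $\mathbf P(\mathcal E)\ge c$.

*Step 1: on $\mathcal E$, the pair $(R,Y)$ identifies $A$.* Accept a member $A'$ of the list if

$$\imath(A')\ge\log\nu-c_2kn\quad\text{and}\quad|(A'-\theta R)^TY|^2-\beta|Y|^2\ge\beta^2k/2.\tag{18}$$

The matrix $B=A-\theta R$ has independent $\mathbf N(0,\beta/n)$ entries and is independent of $R$. Since $n^{-1}\mathrm{tr}(BB^T)^2\to2\beta^2$, we have in probability

$$n^{-1}\mathrm{tr}\,(BB^T-\beta I)(AA^T+qI)\to\beta^2.$$

Given $(A,R)$, the columns of $Y$ are independent $\mathbf N(0,(AA^T+qI)/n)$. By Chebyshev's inequality, the true matrix passes the second test in (18) with high probability. On $\mathcal E$ it also passes the first.

A false member $A'$ is independent of $(R,Y)$. Multiplying its density by $e^{\imath(A')}$ gives the law under which $A'-\theta R$ has independent $\mathbf N(0,\beta/n)$ entries. With high probability $\|Y\|\le C$. In that case, under the new law, the second statistic in (18) is a centered sum of $nk$ independent $\chi_1^2$ variables with weights at most $C/n$. By Bernstein's inequality, it passes the test with probability at most $e^{-2c_2kn}$. This defines $c_2$.

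Under the original law, a false member is therefore accepted with conditional probability at most $\nu^{-1}e^{-c_2kn}$. So with high probability no false member is accepted.

On the event that exactly one member is accepted, the expected posterior mass of the others equals the probability that the accepted member is false. Consequently, on $\mathcal E$, the posterior mass of the true matrix tends to 1 in probability.

Put $G(A)=A^T(AA^T+qI)^{-1}$, so that $\mathbf E[X\mid A,R,Y]=G(A)Y$. Since $\|G\|\le1/(2\sqrt q)$, we obtain

$$k^{-1}\big|\mathbf E[X\mid R,Y]-G(A)Y\big|^2\,\mathbf 1_{\mathcal E}\to0\quad\text{in probability}.\tag{19}$$

*Step 2: on $\mathcal E$, the matrix $R$ alone does not identify $A$.* Fix the list. A rule that selects member $j$ when $R\in\mathcal D_j$, for disjoint sets $\mathcal D_j$, satisfies

$$\mathbf P(\text{correct},\ \mathcal E)\le\nu^{-1}\sum_j\int_{\mathcal D_j}\nu e^{-\sqrt n}\varphi_{a+p}\le e^{-\sqrt n}.\tag{20}$$

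For $\|A\|,\|A'\|\le\sqrt q/2$, the identity

$$(A^TA+qI)\big(G(A)-G(A')\big)(A'A'^T+qI)=q(A-A')^T-A^T(A-A')A'^T$$

gives $|G(A)-G(A')|\ge c|A-A'|$. With high probability, $\|A\|\le3\sqrt a=\sqrt q/2$.

A false member satisfies $|A'-A|^2\le\eta an$ with probability at most $\mathbf P(\chi^2_{n^2}\le\eta n^2)\le(e\eta)^{n^2/2}$. For a small constant $\eta$, a union bound shows that with high probability none does.

Now apply (20) to the following rule: among members of norm at most $\sqrt q/2$, select the one for which $G(A')$ is closest to $\Gamma$. Outside an event of vanishing probability, this rule is correct whenever $|G(A)-\Gamma|^2<cn$. Hence $|G(A)-\Gamma|^2\ge cn$ on $\mathcal E$, again outside an event of vanishing probability.

*Step 3: the excess risk.* Note that $\|\Gamma\|\le1/(2\sqrt q)$. Given the list and $(A,R)$, with $\|A\|\le\sqrt q/2$, the variable $k^{-1}|(G(A)-\Gamma)Y|^2$ has mean at least $qn^{-1}|G(A)-\Gamma|^2$ and variance $O(1/n)$. By Step 2 and (19),

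$$k^{-1}\big|\mathbf E[X\mid R,Y]-\Gamma Y\big|^2\ge c$$

with probability at least $\mathbf P(\mathcal E)-o(1)$. Taking expectations completes the proof.

## Proof of the Corollary

Given $(R,u)$, couple $w$ optimally with $w^*=\sqrt n\,\Xi^*$. On the event $\|\Omega\|\le C$, apply (8). Its complement has probability at most $e^{-n}$ by (9), and there we use $\mathbf E[|w-w^*|^2\mid R]\le4k\,\mathrm{tr}\,\Omega$. This gives

$$|w-w^*|_2^2\le Cnk\min(\rho^2,1),$$

which is the first claim.

Let $O_t$ be the additional observation. Apply (17) to $\sqrt nY$ and $\sqrt nY^*$, conditionally on $R$ and then on $(R,O_t)$. We obtain

$$|I(O_t;Y\mid R)-I(O_t;Y^*\mid R)|\le Cnk\rho.$$

By the chain rule and [16],

$$I(u;O_t)-I(O_t;Y\mid R)=I(u;O_t\mid R,Y)=\frac{nk}2\int_0^tD_{\rm opt}(s)\,ds,$$

and the same holds for $Y^*$. So the integrals of the two risks over $[0,t]$ differ by at most $C\rho$. Both risks are nonincreasing, and the stated inequalities follow.

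## Proof of Theorem 3

The proofs of (5), (6) and Lemma 1 do not use the form of $R$. They require only that $\Delta$ have all moments and that the data on $A$, together with $A$, be independent of $(X,\Xi)$.

Apply Lemma 1 with the present $q'$ and with $\tau=I$. The auxiliary observation $W$ is then equivalent to $k$ further calibration pairs.

Let $M_m$ and $Q_m$ be the conditional expectations of $A$ and $AA^T$ given $R$ and $m$ pairs. We can take

$$V=M_{m+k}-M_m,\qquad S=Q_{m+k}-Q_m-VM_m^T-M_mV^T.$$

Since $\|M_m\|\le K$,

$$nH_m\le C(K,q,q')\big(|M_{m+k}-M_m|_2^2+|Q_{m+k}-Q_m|_2^2\big).$$

Both sequences are martingales, so their increments are orthogonal. The sums of their mean square increments are at most $nK^2$ and $nK^4$. In the sum over $m$, each increment is counted at most $k$ times. Theorem 3 is proved.
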